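# THE RATE OF CONVERGENCE OF THE TWO-PERIOD ALGORITHM FOR THE VON NEUMANN GROWTH PATH

Claude

*Autonomous unpublished manuscript*

THIS NOTE ASKS when, and by how much, the algorithm of Bose and Bose [3] for the von Neumann expansion factor is faster than bisection. The algorithm tests the midpoint of a bracket by solving a two-period linear program. A successful test raises the lower bound and may also reduce the upper bound, and its authors expected this to improve the rate of convergence.¹

The answer turns on the binary digits of one number, $\tau$, the limiting step length of Newton's method. In every model, for almost every normalization and starting value, one of two things happens. Either $\tau$ is 0 or 1, and the rate is that of bisection; or the algorithm settles into a cycle of $q$ iterations, which together make one Newton step with $\tau$ truncated to $q$ binary digits, and the rate is strictly better. We also determine, without exceptions, which models and normalizations give a better rate from all starts near the solution. In some of them convergence is superlinear.

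Telling the cases apart is hard. It is NP-complete for models with one commodity and two activities. Moreover, the assertion that all nearby starts beat bisection in every rational model with irrational $\tau$ is equivalent to a weak form of Borel's conjecture on the digits of algebraic numbers.

> ¹ Their comparison is with the bisection method of Hamburger, Thompson, and Weil [6]. The estimate in [3] is that the bracket is at least halved at each step. We know of no later sharpening of it.

We begin with the definitions. A *model* is a pair of nonnegative $m\times n$ matrices, $A$ (inputs) and $B$ (outputs), where $A$ has no zero column and $B$ no zero row. Its expansion factor, $\alpha^*>0$, is the largest $\alpha$ for which $(B-\alpha A)x\ge0$ has a semi-positive solution. A *normalization* is a row vector $e>0$; strict inequalities between vectors hold in every component. For $\alpha\ge0$, put

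$$V(\alpha)=\max\{ey:\ Ay\le Bz,\ \ y\ge\alpha z,\ \ ez\le1,\ \ z\ge0\}.\tag{1}$$

It is shown in [3] that $V$ is finite and nonincreasing, that $V\ge\alpha^*$ on $[0,\alpha^*]$, and that $V=0$ beyond $\alpha^*$.

The *run* started from $\alpha_0\in[0,\alpha^*)$ has first bracket $[L_0,U_0]=[\alpha_0,V(\alpha_0)]$. If $\alpha$ is the midpoint of $[L_k,U_k]$, then

$$[L_{k+1},U_{k+1}]=\begin{cases}[\alpha,\ \min\{U_k,V(\alpha)\}]&\text{if }V(\alpha)>0,\\ [L_k,\ \alpha]&\text{if }V(\alpha)=0.\end{cases}\tag{2}$$

Every bracket contains $\alpha^*$. Write $d_k=U_k-L_k$ and $a_k=\alpha^*-L_k$. The run *terminates* if some $d_k$ is zero. Its *rate* is $\lim d_k^{1/k}$, when this exists, so that bisection has rate $1/2$. Step $k$ is a *cut* if $k=0$ or $d_k<d_{k-1}/2$. At a cut $U_k=V(L_k)$, and the rest of the run is the run started from $L_k$.

Put $M=B-\alpha^*A$ and $g(a)=V(\alpha^*-a)-(\alpha^*-a)$ for $0\le a\le\alpha^*$. Then $g(a)\ge a$. The substitution $s=y-\alpha z$ shows that $g(a)$ is the maximum of $es/ez$ over the nonzero points of the cone

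$$K_a=\{(z,s)\ge0:\ As\le(M+aA)z\}.\tag{3}$$

By Cramer's rule there is a finite list of vectors $(z(a),s(a))$, polynomial in $a$ and independent of $e$, which contains a generator of every extreme ray of every $K_a$. Which member is optimal depends on the signs of finitely many polynomials. Hence $g$ is piecewise rational, with finitely many pieces.

The function $\varphi(a)=a/g(a)$ takes values in $(0,1]$ for $a>0$. As $a\downarrow0$ it therefore has an expansion

$$\varphi(a)=\tau+\kappa a^r+O(a^{r+1}),\qquad 0\le\tau\le1.\tag{4}$$

Here $\kappa\ne0$ and $r$ is a positive integer, unless $\varphi$ is constant near zero, in which case we put $\kappa=0$. We also put $\varphi(0)=\tau$. Our first result identifies $\tau$.

LEMMA 1: *The following are equivalent: (a) $\tau>0$; (b) $V(\alpha^*)=\alpha^*$; (c) some $p\ge0$ has $pM\le0$ and $pA>0$. When they hold, $\inf\varphi>0$ and*

$$\frac1\tau=\max_{x\in X}\min_{p\in\Pi}pAx=\max_{0\ne(x,s)\in K}\frac{es}{ex},\tag{5}$$

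*where $X=\{x\ge0:Mx\ge0,\ ex=1\}$, $\Pi=\{p\ge0:pM\le0,\ pA\ge e\}$, and $K$ is the polyhedral cone of all $(x,s)\ge0$ such that $Mx\ge0$ and $As\le Ax+M\zeta$ for some $\zeta\ge0$.*

PROOF: Under (a), $g(a)\to0$. Thus $\alpha^*\le V(\alpha^*)\le V(\alpha^*-a)\to\alpha^*$, which gives (b). Under (b), $es\le0$ on $K_0$, and Farkas' lemma supplies a $p\in\Pi$, which gives (c). Under (c), $\Pi$ is nonempty, and

$$es\le pAs\le a\,pAz\qquad\text{for }p\in\Pi,\ (z,s)\in K_a.\tag{6}$$

Thus $g(a)/a$ is bounded, so $\inf\varphi>0$ and (a) holds.

For $(x,s)\in K$ and $p\in\Pi$ we have $pAs\le pAx$, so nonzero points of $K$ have $x\neq0$. The two maxima in (5) agree by linear programming duality, applied to each $x\in X$. Now take optimal points of $K_a$ with $ez=1$. Along a sequence $a\downarrow0$ the vectors $z$ converge to some $x\in X$, and (6) gives $1/\tau\le pAx$ for all $p\in\Pi$. Conversely, if $0\ne(x,s)\in K$, with its vector $\zeta$, then $(x+a\zeta,as)\in K_a$. Letting $a\downarrow0$ gives $1/\tau\ge es/ex$. *Q.E.D.*

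Condition (b) was tentatively attributed in [3] to the arbitrary choice of objective. By (c), it does not depend on $e$ at all. When it holds, $\tau=1/(1-V')$, where $V'$ is the left derivative at $\alpha^*$. So $\tau$ is the limiting step length of Newton's method for $V(\alpha)=\alpha$.² If also $x$ and $p$ are unique up to scale and $e=(1,\dots,1)$, then $\tau=\min_j(pA)_j/pAx$. This is the input cost of the cheapest activity divided by the average input cost on the balanced path.

> ² Newton's method was suggested by Weil as a replacement for the midpoint rule [3, footnote 4]. Formula (5) is a marginal value formula of the kind introduced by Mills [9].

To follow a run we use the doubling map on $[0,1]$, given by $Dt=2t$ for $t<1/2$ and $Dt=2t-1$ for $t\ge1/2$. It deletes the first binary digit; dyadic numbers below 1 are given their terminating expansions. The truncation of $t$ to $j$ digits is $[t]_j=t-2^{-j}D^jt$, and

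$$D^jt'-D^jt=2^j(t'-t)\qquad\text{whenever }[t']_j=[t]_j.\tag{7}$$

Induction in (2) shows that $d_k\le g(a_k)$, with equality at a cut. The midpoint test succeeds exactly when $a_k\ge d_k/2$. For either outcome, so long as $d_k>0$,

$$a_{k+1}=\tfrac12d_k\,D(a_k/d_k),\qquad d_{k+1}=\min\{\tfrac12d_k,\ g(a_{k+1})\}.\tag{8}$$

LEMMA 2: *Let $\tau>0$, and let $k$ be a cut with $a=a_k>0$. Put $t=\varphi(a)$ and*

$$b_j=2^{-j}g(a)D^jt=a-[t]_j\,g(a).$$

*The next cut is at $k+j$, where $j\ge1$ is least with $D^jt<\varphi(b_j)$, and then $a_{k+j}=b_j$. If no such $j$ exists, there is no further cut.*

PROOF: Suppose no cut lies strictly between $k$ and $k+j$. Repeated use of (8) gives $a_{k+j}=b_j$, and shows that $k+j$ is a cut exactly when $g(b_j)<2^{-j}g(a)$. If $b_j>0$, this is the stated inequality. If $b_j=0$, both inequalities hold, since $g(0)=0$ and $\varphi(0)>0$. *Q.E.D.*

Let $q(t)$ be the least $j\ge1$ with $D^jt<t$, or $\infty$ if there is none. Let $E$ be the set where $q(t)=\infty$; it contains 0 and 1. Write $q=q(\tau)$, and when $q$ is finite put

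$$\theta=[\tau]_q,\qquad \rho(\tau)=\Big(1-\frac\theta\tau\Big)^{1/q}=\frac12\Big(\frac{D^q\tau}{\tau}\Big)^{1/q}<\frac12.\tag{9}$$

THEOREM 1: *Each model and normalization falls under exactly one of the following cases.*

*(i) $q<\infty$ and $\theta<\tau$. Every run started near enough to $\alpha^*$ has rate $\rho(\tau)$. Its cuts are at $k=0,q,2q,\dots$, and for these $k$,*

$$L_{k+q}=L_k+\theta\,(V(L_k)-L_k).\tag{10}$$

*(ii) $q<\infty$, $\theta=\tau$, and $\kappa\ge0$. Every run started near enough to $\alpha^*$ has rate zero. If $\kappa=0$, it terminates at step $q$. If $\kappa>0$, then $a_{k+q}/a_k^{r+1}\to\kappa/\tau$ along $k=0,q,2q,\dots$.*

*(iii) Either $q=\infty$, or $\theta=\tau$ and $\kappa<0$. There are starts arbitrarily near $\alpha^*$ whose runs have rate $1/2$. If $\tau$ is 0 or 1, every nonterminating run has rate $1/2$.*

PROOF: In cases (i) and (ii), $D^j\tau>\tau$ for $1\le j<q$, since equality would make the orbit periodic and $q$ infinite. For small $a$, the number $t=\varphi(a)$ lies in $[\theta,\theta+2^{-q})$, so $[t]_q=\theta$. Also $0\le b_j\le a$. Hence $D^jt\to D^j\tau$ and $\varphi(b_j)\to\tau$ as $a\downarrow0$, for each $j\le q$. By Lemma 2 the next cut comes after exactly $q$ steps, and

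$$a_{k+q}=a_k-\theta g(a_k)=a_k\,(1-\theta/\varphi(a_k)).$$

The argument repeats unless $a_{k+q}=0$, in which event the run terminates. Since $d_k$ is nonincreasing, and equals $a_k/\varphi(a_k)$ at cuts, (i) and (ii) follow from (4).

We turn to (iii). If $\tau=0$, then $g\ge V(\alpha^*)-\alpha^*>0$. By (8), no run terminates and every run is eventually a bisection. If $\tau=1$, use

$$d_{k+1}\ge a_{k+1}\ge a_k-\tfrac12d_k\ge(\varphi(a_k)-\tfrac12)d_k.$$

This shows that runs started near $\alpha^*$ do not terminate, and that $d_{k+1}/d_k\to1/2$ in every nonterminating run.

Now let $0<\tau<1$. Then $\tau\le1/2$, since the interval $(1/2,1)$ belongs to case (i). There are three possibilities.

*First, let $\tau\in E$ and $\kappa\ge0$.* Then $\varphi$ is nondecreasing near zero. If $a_0$ is small and $t=\varphi(a_0)\in E$, we have $D^jt\ge t\ge\varphi(b_j)$ for all $j$, and the run is a bisection. This settles $\kappa=0$. For $\kappa>0$ it suffices to find points of $E$ just above $\tau$.

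Take $t>\tau$ with $[t]_N=[\tau]_N$, where $N$ is large. By (7), $q(t)>N$. If $t\notin E$, put $h=q(t)$, and form $t'$ by repeating the first $h$ digits of $t$ periodically. The inequality $D^ht<t$ says that $t'>t$. Hence $D^jt'-t'\ge D^jt-t\ge0$ for $j<h$, while $D^ht'=t'$. Thus $t$ or $t'$ lies in $E\cap(\tau,\tau+2^{-N})$.

*Second, let $\kappa<0$, and let $\tau\in E$ be periodic under $D$, with least period $h$.* Now $\varphi$ is strictly decreasing near zero. As $\tau$ is not dyadic, $t=\varphi(a)$ shares its first $h$ digits when $a$ is small. For such $a$ we have $D^jt>\tau\ge\varphi(b_j)$ for $1\le j<h$, and

$$0<D^ht=\tau-2^h(\tau-t)<t\le\varphi(b_h).$$

So cuts occur every $h$ steps, with $a_{k+h}/a_k=2^{-h}D^ht/t\to2^{-h}$. The rate is $1/2$.

*Third, let $\kappa<0$, and suppose that $\theta=\tau$ or that $\tau$ is a nonperiodic point of $E$.* We claim that there are $\sigma\in(0,\tau]$, as near $\tau$ as we please, and $h\ge1$, such that

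$$D^j\sigma>\tau\quad(1\le j<h),\qquad D^h\sigma=0.\tag{11}$$

If $\theta=\tau$, take $\sigma=\tau$ and $h=q$. Otherwise $D^j\tau>\tau$ for all $j\ge1$, and each $D^j$ is continuous at $\tau$. Take a dyadic $u<\tau$, let $h\ge1$ be least with $D^hu<\tau$, and put $\sigma=[u]_h$. As $u\uparrow\tau$, we have $h\to\infty$ and $\sigma\to\tau$. If (11) failed at some $j$, then $\tau$ would lie between $D^j\sigma=[D^ju]_{h-j}$ and $D^ju$. Then (7) would give $D^{h-j}\tau\le D^hu<\tau$, which is impossible. This proves the claim.

Consider

$$t=\sigma-\sum_{i\ge1}2^{-n_i},\qquad n_1>h,\quad n_{i+1}\ge n_i+2.$$

Fix $n_1$ so large that, for every choice of the later integers, $t=\varphi(a_0)$ with $a_0$ small, and $D^jt>\tau$ for $1\le j<h$. Since $t\le\tau-2^{-n_1}$, the number $a_0$ has a positive lower bound independent of that choice. For $j\ge h$,

$$D^jt=1-\sum_{n_i>j}2^{j-n_i}\ge\tfrac13.$$

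This is at least $2/3>\tau$ unless $j=n_i-1$ for some $i$. In that event it is at least $\tau-2^{n_i-n_{i+1}}$. But $b_j\ge2^{-j}a_0/3$, so $\tau-\varphi(b_j)$ has a positive lower bound depending only on $n_1$ and $n_i$. Choose the $n_{i+1}$ successively so that $2^{n_i-n_{i+1}}$ is below this bound. Then $D^jt\ge\varphi(b_j)$ for all $j\ge1$, and the run is a bisection. *Q.E.D.*

Theorem 1 thus gives a necessary and sufficient condition for all nearby starts to beat bisection, although it does not describe every run in case (iii). The next result removes the restriction to nearby starts. It needs no irreducibility or uniqueness assumption.

THEOREM 2: *Fix any model. For Lebesgue almost every normalization $e$, one of the following holds.*

*(a) $\tau$ is 0 or 1, and the run from almost every $\alpha_0\in[0,\alpha^*)$ has rate $1/2$.*

*(b) Case (i) of Theorem 1 holds, and the run from almost every $\alpha_0\in[0,\alpha^*)$ has rate $\rho(\tau)<1/2$ and satisfies (10) at all sufficiently late cuts.*

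PROOF: By Lemma 1, $\tau$ vanishes for all $e$ or for none. The first alternative was settled above, so assume the second. Let $Z$ consist of those $t\in(0,1)$ which are dyadic or satisfy $\inf_jD^jt>0$. This set is null, because almost every number has arbitrarily long strings of zero digits. We shall use the fact that a nonconstant rational function, having nonzero gradient almost everywhere, pulls null sets back to null sets.

First, $\tau\notin Z$ for almost every $e$. Indeed, by (5), $1/\tau$ is the largest of finitely many ratios $es/ex$, with $(x,s)$ independent of $e$. If such a ratio is a constant $c$, then $s=cx$, and $pAs\le pAx$ gives $c\le1$. So $\tau\in Z$ requires a nonconstant ratio to take its value in a null set.

Second, for almost every $e$,

$$g\text{ is not affine with slope }1/t,\ t\in Z,\text{ on any interval.}\tag{12}$$

If (12) fails, it fails on an interval $I$ where a single member $(z(a),s(a))$ of our finite list is optimal. Regard $F(e,a)=es(a)/ez(a)$ as a rational function of all its variables. Unless $\partial^2F/\partial a^2$ vanishes identically, the normalizations for which $F$ is affine in $a$ form a null set. If it does vanish identically, write $F=\lambda(e)a+\mu(e)$. When $\lambda$ is nonconstant, the condition $1/\lambda(e)\in Z$ again defines a null set. It remains to exclude a constant $\lambda>1$.

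If $\mu$ is also constant, then $s(a)=g(a)z(a)$ on $I$. By (3) and the maximality of $\alpha^*$, this forces $g(a)=a$, contrary to $\lambda>1$. If $\mu$ is nonconstant, then for each $a\in I$,

$$\mu(e)=\frac{e\,(s(a)-\lambda az(a))}{ez(a)}$$

is a ratio of linear forms in lowest terms. Hence, for $a<a'$ in $I$, the vector $(z(a'),s(a'))$ is a positive multiple of $(z(a),\,s(a)+\lambda(a'-a)z(a))$. Its membership in $K_{a'}$ implies

$$\big(z(a),\ s(a)+(\lambda-1)(a'-a)z(a)\big)\in K_a.$$

This contradicts optimality at $a$, and (12) is proved.

Now fix an $e$ with both properties. By Lemma 2, the passage from one cut to the next is made by one of the countably many maps $a\mapsto a-\sigma g(a)$, with $\sigma\in[0,1)$ dyadic. These maps are piecewise rational, and by (12) they are not constant on any interval. They and their finite compositions therefore pull null sets back to null sets. So, given a null set $S$, almost every run has $a_k\notin S$ at all its cuts.

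Taking $S=\{0\}$ shows that almost no run terminates, which settles the case $\tau=1$.

Let $\tau<1$. Then $\varphi<1$ everywhere, for $\varphi(a)=1$ means $V(\alpha^*-a)=\alpha^*$, and monotonicity of $V$ would give $\tau=1$. The set $S=\{0\}\cup\varphi^{-1}(Z)$ is null by (12). If a nonterminating run has a last cut $k$, Lemma 2 gives $D^j\varphi(a_k)\ge\inf\varphi>0$ for all $j$, so $a_k\in S$. Almost every run therefore has infinitely many cuts. Since $a_k\to0$ and $\tau\notin Z$, Theorem 1(i) applies from some cut onward. *Q.E.D.*

This answers the question about the rate. For an illustration, take one commodity and two activities, with

$$A=(Q,P),\qquad B=(Q,0),\qquad e=(1,1),\qquad 0<P<Q.\tag{13}$$

Here $\alpha^*=1$. For $\alpha\le1$ the constraints give $P\,ey\le Q-(Q-P)\alpha$, with equality at $z=(1,0)$, $y=(\alpha,(1-\alpha)Q/P)$. So $\varphi$ is identically $P/Q$, and Lemma 2 applies in the same way to every start. For $P/Q=1/3$ the algorithm is exactly bisection. For $3/8$ it terminates in three steps. For $2/5$ we have $q=3$ and $\theta=3/8$, and every three steps divide the bracket by 16.

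Some comparison with earlier work is in order. The idea of studying a search method through the position of the solution in the rescaled bracket is developed by Pronzato, Wynn, and Zhigljavsky [11], and is applied to random bisection in [4]. The feature added by (2) is that the rescaled position is reset whenever it falls below a threshold set by the model.

The resulting set $E$ is familiar from the doubling map with a hole. Urbański [13] and Nilsson [10] showed that it is null but has Hausdorff dimension one; see [7, Theorem 1.1]. Its complement consists of the intervals $[\theta,\theta/(1-2^{-q}))$ indexed by Lyndon words, such as $[1/2,1)$, $[1/4,1/3)$, and $[3/8,3/7)$. Across each of them (9) rises from 0 toward $1/2$. Our approximations of $\tau$ by periodic and dyadic numbers are adapted from that theory. The rate counts linear programs solved, and we claim no advantage over interior point methods such as that of Ye [14].

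We turn to the complementary problem of recognizing the case to which a given model belongs. It is already hard for (13).³

> ³ The use of distinct primes to make independent choices follows Stockmeyer and Meyer [12].

THEOREM 3: *Given integers $0<P<Q$ in binary, it is NP-complete to decide whether the run from $\alpha_0=0$ in model (13) has rate less than $1/2$.*

PROOF: By Lemma 2 the answer is yes exactly when $P/Q\notin E$, that is, when $(2^jP\bmod Q)<P$ for some $j\ge1$. The least such $j$ is at most $Q$ and can be checked by repeated squaring. The problem is therefore in NP.

We reduce from the subset sum problem [8], which asks whether some of the positive integers $c_1,\dots,c_l$ add up to a given $T>0$. Let $\pi_0,\dots,\pi_l$ be the first $l+1$ primes. For $j\ge0$, put

$$R_j=(2T+1)\,\mathbf 1_{\pi_0\mid j}+\sum_{i=1}^l2c_i\,\mathbf 1_{\pi_i\nmid j}-2T.$$

This sequence has period $\pi_0\cdots\pi_l$. By parity, $R_j=1$ exactly at the multiples of this period. By the Chinese remainder theorem, some $R_j$ is zero exactly when the subset sum instance is solvable.

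Let $h$ be least with $2^h>2T+1+2\sum c_i$, and put $N=h+3$. Define

$$\xi=\sum_{j\ge0}(2^{N-1}+R_j)\,2^{-N(j+1)},\qquad P/Q=2\xi-1.$$

The number $\xi$ is an integer combination of the fractions $2^{-N}/(1-2^{-N\pi})$, with $\pi\in\{1,\pi_0,\dots,\pi_l\}$. So $P$ and $Q$ can be computed in polynomial time.

The digits of $\xi$ fall into blocks of length $N$, one for each $j$. If $R_j=0$, the block is a 1 followed by $h+2$ zeros. If $R_j>0$, it is 100 followed by the $h$ digits of $R_j$. If $R_j<0$, it is 011 followed by $h$ digits, not all zero. Since $R_0=1$, the expansion of $P/Q$ starts with exactly $h+1$ zeros.

If some $R_j$ is zero, a tail of that expansion starts with $h+2$ zeros, and $P/Q\notin E$. Otherwise, $h+1$ consecutive zeros occur only in blocks with $R_j=1$, and the tail starting there is $P/Q$ itself. All other tails are larger, so $P/Q\in E$. *Q.E.D.*

Rational data can also give an irrational $\tau$. To treat this case we need models with a prescribed value function.⁴

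> ⁴ Ashkenazi-Golan, Solan, and Zseleva [1] show that every continuous piecewise rational function is the value of a matrix game with polynomial entries. We need a local representation by a game $G-\alpha C$ with $G$ and $C$ nonnegative.

LEMMA 3: *Let $f$ be a real rational function with $f(\gamma)=\gamma>0$ and $f'(\gamma)<0$. There is a model, with $e=(1,\dots,1)$, in which $\alpha^*=\gamma$ and $V=f$ on a left neighborhood of $\gamma$. If $f$ has rational coefficients, $A$ and $B$ can be taken rational.*

PROOF: Write $f(\alpha)=\sum_{i=0}^N\beta_i\alpha^i\big/\sum_{i=0}^N\delta_i\alpha^i$, with denominator nonzero at $\gamma$. For $u,w\in\mathbb R^{N+1}$, put

$$H(u,w;\alpha)=\sum_{i=0}^N\beta_iu_i+w_0\Big(1-\sum_{i=0}^N\delta_iu_i\Big)+\sum_{i=1}^Nw_i(\alpha u_{i-1}-u_i).$$

This has the form $G(u,w)-\alpha C(u,w)$ and is affine in each of $u$ and $w$. For $\alpha$ near $\gamma$, the square linear system $\partial H/\partial w=0$ has the unique solution $u_i(\alpha)=\alpha^i/\sum_j\delta_j\alpha^j$. The system $\partial H/\partial u=0$ has the transposed matrix, and so has a unique solution $w(\alpha)$. Thus

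$$H(u(\alpha),w;\alpha)=f(\alpha)=H(u,w(\alpha);\alpha)\qquad\text{for all }u,w.\tag{14}$$

Differentiating $H(u(\alpha),w(\alpha);\alpha)=f(\alpha)$ gives $C=-f'(\gamma)>0$ at $(u(\gamma),w(\gamma))$, and hence $G=\gamma+\gamma C>0$ there.

Choose boxes with rational corners, having $u(\gamma)$ and $w(\gamma)$ in their interiors, on whose product $G$ and $C$ are positive. Let $G$ and $C$ now denote the matrices of values at the corners, with columns indexed by $u$ and rows by $w$. By (14), the matrix game $G-\alpha C$, in which the column player maximizes, has value $f(\alpha)$ for $\alpha$ near $\gamma$.

Let $J$ be a matrix of ones and $\mathbf 1$ a column of ones. Put $A=(C+J,\ \mathbf 1)$ and $B=(G,\ 0)$. Writing $z=(\bar z,z_0)$ and $y=(\bar y,y_0)$, the constraint $Ay\le Bz$ becomes

$$(ey)\mathbf 1\le G\bar z-C\bar y.$$

Take $\alpha\le\gamma$ near $\gamma$, so that $f(\alpha)\ge\alpha>0$. Every feasible point of (1) has $(ey)\mathbf 1\le(G-\alpha C)\bar z$, and hence $ey\le f(\alpha)$. Equality is reached when $\bar z$ is an optimal strategy, $z_0=0$, $\bar y=\alpha\bar z$, and $y_0=f(\alpha)-\alpha$. So $V(\alpha)=f(\alpha)$. Finally, $V(\gamma)=\gamma>0$ gives $\gamma\le\alpha^*\le V(\gamma)=\gamma$. *Q.E.D.*

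In particular, the choice $f(\alpha)=\alpha+(1-\alpha)/(\tau+\kappa(1-\alpha)^r)$ realizes any $\tau\in(0,1)$, $\kappa$, and $r$. Every case of Theorem 1 therefore occurs, as does every order $r+1$ in case (ii).

THEOREM 4: *The following statements are equivalent.*

*(A) Whenever $A$, $B$, and $e$ are rational and $\tau$ is irrational, every run started near enough to $\alpha^*$ has rate less than $1/2$.*

*(B) Every finite block of digits occurs in the binary expansion of every irrational algebraic number in $(0,1)$.*

PROOF: For rational data, $\tau$ is defined by a first-order formula over the real field with rational coefficients. It is therefore algebraic, by the Tarski–Seidenberg theorem. If it is irrational and (B) holds, its expansion has arbitrarily long strings of zeros. Then $q<\infty$ and $\theta<\tau$, and Theorem 1(i) gives (A).

Conversely, suppose an irrational algebraic $\xi\in(0,1)$ omits some block. By lengthening the block we may assume that it contains both digits; let its length be $N$. Let $\omega$ be the rational number obtained by repeating it periodically. Then $\omega$ is interior to the interval of numbers beginning with the block. Writing $\|\cdot\|$ for distance to the nearest integer, we have $\|2^j\xi-\omega\|\ge\varepsilon$ for some $\varepsilon>0$ and all $j\ge0$.

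Let $\eta$ be the fractional part of $\xi-\omega$. Since $2^N\omega\equiv\omega\pmod1$, we have $\|2^j\eta\|\ge\varepsilon$ whenever $N$ divides $j$. Hence $D^j\eta\ge2^{-N}\varepsilon$ for all $j$. It follows that $\gamma=2^{-l}\eta$ lies in $E$ once $2^{-l}\le2^{-N}\varepsilon$.

Let $\mu$ be the minimal polynomial of $\gamma$. Since $\mu'(\gamma)\ne0$, there is a rational polynomial $\nu$ with $\nu(\gamma)=-1/(\gamma\mu'(\gamma))$. The polynomial $f(\alpha)=\alpha+\mu(\alpha)\nu(\alpha)$ has $f(\gamma)=\gamma$ and $f'(\gamma)=1-1/\gamma<0$. Lemma 3 gives a rational model whose $\tau$ is the irrational number $\gamma\in E$. By Theorem 1(iii), statement (A) fails. *Q.E.D.*

Statement (B) is a weak form of Borel's conjecture [2] that irrational algebraic numbers are normal; see [5] for this conjecture and related digit problems. So far as we know it remains open, and we have proved only its equivalence with (A). Thus the expectation expressed in [3] is correct for almost all normalizations with $0<\tau<1$ and almost all starts, but confirming it for all nearby starts in all rational models with irrational $\tau$ would settle (B).

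## REFERENCES

[1] Ashkenazi-Golan, G., E. Solan, and A. Zseleva: "Characterizing the Value Functions of Polynomial Games," arXiv:1910.06798, 2019.

[2] Borel, É.: "Sur les chiffres décimaux de √2 et divers problèmes de probabilités en chaîne," *Comptes Rendus de l'Académie des Sciences*, 230 (1950), 591–593.

[3] Bose, D. K., and S. Bose: "An Algorithm for Computing the von Neumann Balanced Growth Path," *Econometrica*, 40 (1972), 763–766.

[4] Bouthat, L., P.-A. Luneau, and P. Petitclerc: "Convergence Analysis of the Random Bisection Method," arXiv:2603.20483, 2026.

[5] Bugeaud, Y.: *Distribution Modulo One and Diophantine Approximation*. Cambridge: Cambridge University Press, 2012.

[6] Hamburger, M. J., G. L. Thompson, and R. L. Weil, Jr.: "Computation of Expansion Rates for the Generalized von Neumann Model of an Expanding Economy," *Econometrica*, 35 (1967), 542–547.

[7] Kalle, C., D. Kong, N. Langeveld, and W. Li: "The β-Transformation with a Hole at 0," arXiv:1803.07338, 2018.

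[8] Karp, R. M.: "Reducibility among Combinatorial Problems," in *Complexity of Computer Computations*. New York: Plenum Press, 1972, pp. 85–103.

[9] Mills, H. D.: "Marginal Values of Matrix Games and Linear Programs," in *Linear Inequalities and Related Systems*. Princeton, N.J.: Princeton University Press, 1956, pp. 183–193.

[10] Nilsson, J.: "On Numbers Badly Approximable by Dyadic Rationals," *Israel Journal of Mathematics*, 171 (2009), 93–110.

[11] Pronzato, L., H. P. Wynn, and A. A. Zhigljavsky: *Dynamical Search*. Boca Raton: Chapman & Hall/CRC, 2000.

[12] Stockmeyer, L. J., and A. R. Meyer: "Word Problems Requiring Exponential Time," *Proceedings of the Fifth ACM Symposium on Theory of Computing* (1973), 1–9.

[13] Urbański, M.: "On Hausdorff Dimension of Invariant Sets for Expanding Maps of a Circle," *Ergodic Theory and Dynamical Systems*, 6 (1986), 295–309.

[14] Ye, Y.: "On the von Neumann Economic Growth Problem," *Mathematics of Operations Research*, 20 (1995), 617–633.
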